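\documentclass[aps,pre,12pt]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\def\s{\sigma}
\def\e{\varepsilon}
\def\L{\mathcal{L}}
\def\F{\mathcal{F}}
\def\E{\mathcal{E}}
\def\W{\mathcal{W}}
\def\H{\mathcal{H}}
\def\C{\mathcal{C}}
\def\A{\mathcal{A}}

\begin{document}

\title{Glauber dynamics on the Bethe lattice near the critical point:\\ the exact average equation and the error of the Cavity Master Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Closures of the Master Equation on sparse graphs are least accurate near the critical temperature. We derive the equation that the magnetization actually obeys there, for the Ising ferromagnet on the Bethe lattice of any connectivity $d\ge3$. The system starts fully magnetized and follows the Glauber rule, or any other monotone reversible rule that depends on the local field. In the scaling limit of long times, temperatures close to $T_c$ and weak time-dependent fields that are initially off, the magnetization solves a closed cubic equation. It is the Belief Propagation (BP) recursion, run at a constant speed $v>0$ given by a variational formula. In particular, at $T_c$ and zero field, $m(t)^2\sim 3d/(2(d-2)vt)$. For Glauber rates and zero field, the Cavity Master Equation (CME) obeys the same law, but its speed is too large by a factor greater than $(d-1)/(d-2)$. We also prove that, for Glauber rates and couplings $\pm1$ on any finite graph, every stationary state of the CME is a BP fixed point.
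\end{abstract}
\maketitle

\section{Introduction}

The equilibrium of a ferromagnet on a locally tree-like graph reduces to a simple recursion, the cavity or Belief Propagation (BP) equations. Its relaxation does not. The equation for the magnetization involves correlations between neighbours, these involve larger clusters, and the hierarchy never ends. Exact dynamic cavity equations exist \cite{NB,LRW}, but their unknowns are laws of whole trajectories, so they are hardest to use at long times.

In practice one closes the hierarchy by hand, as in dynamical replica theory \cite{HPCS}, the schemes of Semerjian and Weigt \cite{SW}, and the Cavity Master Equation (CME) \cite{CME}. Dom\'{\i}nguez, Machado and Mulet \cite{DMM} averaged the CME over random graphs to obtain a small system of equations for the magnetization. They also related its stationary states to BP, assuming a detailed balance condition. Their results agree well with simulations except near the critical temperature $T_c$.

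In that region the closures of \cite{SW} predict the mean-field critical slowing down of the conventional theory \cite{HH}, with an amplitude that depends on the closure. This leaves two questions. Does the true magnetization obey any closed equation near $T_c$? If it does, how wrong are the closures?

On the complete graph the magnetization is itself a Markov chain, and its critical behaviour is well understood \cite{DLP}. At finite connectivity, the rigorous results we know bound the time scales without determining them. They include rapid mixing above $T_c$ \cite{MS}, polynomial mixing at $T_c$ \cite{CCYZ}, and fast relaxation within a phase below $T_c$ \cite{CM,LS,PS}. The closest to our work is the uniform log-Sobolev inequality on trees of Martinelli, Sinclair and Weitz \cite{MSW}. Together with finite speed of propagation it gives the order $t^{-1/2}$ of the critical decay, but neither an asymptotic law nor an equation.

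In this work we answer both questions on the Bethe lattice, for every connectivity $d\ge3$. Starting from the fully magnetized state, and in the near-critical scaling limit, the magnetization obeys a closed equation (Theorem \ref{main}). This equation is the BP recursion with time in place of the iteration number. The whole hierarchy of correlations survives in a single constant, the number $v$ of BP iterations per unit time. We then show, for Glauber rates, that the CME has the right scaling function and the wrong $v$ (Theorem \ref{cme}).

The main step is a cavity equation for the true law at time $t$. Its cavity fields are random, and we bound their fluctuations by the rate of free energy dissipation. Several ingredients are borrowed. The use of the free energy goes back to Holley \cite{Hol}, and to Shriver \cite{Shr} on trees. We also use monotone densities \cite{PW}, an inequality modelled on Simon's \cite{Sim}, the entropy chain rule in random order \cite{AP}, and correlation decay for factors of i.i.d.\ \cite{BGHV}. The formula for $v$ is of the type familiar for non-gradient systems \cite{Var,Spo}.

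\section{The Model Dynamics}

Let $\mathbb T$ be the infinite tree of connectivity $d\ge3$, let $o$ be one of its vertices, and place spins $\s_x=\pm1$ on it with unit couplings. We write
\[
b=d-1,\qquad \theta=\tanh\beta,\qquad \e=b\theta-1,\qquad S_x=\sum_{y\sim x}\s_y,\qquad \tau_x=\tanh(\beta S_x).
\]
The critical point is $\e=0$, that is, $\theta=\theta_c=1/b$. In an external field $h=h(t)$, measured in units of the temperature, spin $x$ flips at rate
\begin{equation}
r_x=\tfrac12\,\alpha(\beta S_x+h)\,\big[1-\s_x\tanh(\beta S_x+h)\big].
\end{equation}
We assume that $\alpha$ is positive, continuous and even, and that $\alpha(y)(1+\tanh y)$ is nondecreasing. The last condition makes the dynamics monotone. The Glauber rule is $\alpha=1$, and the Metropolis rule is $\alpha(y)=1+e^{-2|y|}$.

A function $\phi$ is \emph{local} if it depends on finitely many spins. With $\nabla_x\phi=\frac12(\phi|_{\s_x=1}-\phi|_{\s_x=-1})$, the Master Equation for the law $\nu_t$ reads
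\begin{equation}\label{ME}
\frac{d}{dt}\nu_t(\phi)=\nu_t(\L\phi),\qquad
\L\phi=-\sum_x\alpha(\beta S_x+h)\big[\s_x-\tanh(\beta S_x+h)\big]\nabla_x\phi .
\end{equation}
We always start from all spins equal to $+1$, and put $m(t)=\nu_t(\s_o)$.

The dynamics can be built from independent Poisson clocks \cite{Lig}. Hence $\nu_t$ is a \emph{factor of i.i.d.}: the configuration is a function of i.i.d.\ vertex labels, and this function commutes with the automorphisms of $\mathbb T$. By finite speed of propagation, $m(t)$ is also the large-size limit of the mean magnetization on random $d$-regular graphs.

For an oriented edge $(y,y')$ we call $y'$ the parent of $y$. We denote by $T_y$ the branch of $y$ away from $y'$, with $y$ as its generation $0$. The $\s$-field of the spins outside $T_y$ is $\F_y$. The BP recursion is
\begin{equation}
u_{k+1}=bf(u_k),\qquad f(u)=\operatorname{artanh}(\theta\tanh u),\qquad u_0=+\infty,
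\end{equation}
and it gives the magnetization $m^{BP}_k=\tanh(d\,f(u_k))$.

For each real $u$, let $\mu_u$ be the invariant Markov chain on $\mathbb T$ with $\mu_u(\s_y|\F_y)=\tanh(\beta\s_{y'}+u)$. Its magnetization is $\tanh(u+f(u))$, and it is a Gibbs measure for the field
\begin{equation}\label{hu}
h_u=u-bf(u)=-\e u+\tfrac13 b\theta(1-\theta^2)u^3+O(u^5).
\end{equation}
We write $\mu$ for $\mu_0$ at the critical point. To measure how far an invariant law $\nu$ is from equilibrium we use
\begin{equation}
\xi_x=\nu(\s_x\,|\,\s_y,\ y\ne x)-\tau_x,\qquad I=\nu(\xi_o^2).
\end{equation}

Throughout, $|\e|$ and $|h|$ are small, and $\|\cdot\|_2$ is the norm of $L^2(\nu)$. The letters $c,C$ denote positive constants that depend only on $d$ and $\alpha$, unless stated otherwise. For a finite set $\Lambda$, $\mu_\Lambda$ is the Gibbs average over the spins in $\Lambda$, with the others fixed. We need three elementary facts.

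\smallskip\noindent(F1) On a tree with arbitrary fields, the spins along a path form a Markov chain, and each step contracts differences by a factor at most $\theta$. By monotone coupling, if $y\notin\Lambda$ and $\phi$ does not depend on $\s_y$, then
\[
\|\nabla_y\mu_\Lambda\phi\|_\infty\le\sum_{x\in\Lambda}\theta^{|x-y|}\|\nabla_x\phi\|_\infty .
\]

\noindent(F2) We have $u_{k+1}^{-2}=(1+\e)^{-2}(u_k^{-2}+q(u_k))$, where $q(u)=\theta^2/f(u)^2-u^{-2}$ is positive and continuous, with $q(0)=\frac23(1-\theta^2)$. Hence $c\le u_k\sqrt k\le C$ for $1\le k\le1/|\e|$. In this range, adding a field $h$ to the recursion changes $u_k$ by at most $3k|h|$, because $0<f'\le\theta$.

\smallskip\noindent(F3) Let $\mu_\Lambda$ carry a uniform field $h$. Solving the Poisson equation of the finite Glauber chain in $\Lambda$ gives
\[
\phi-\mu_\Lambda\phi=\sum_{x\in\Lambda}[\s_x-\tanh(\beta S_x+h)]\,\psi_x ,
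\]
where $\psi_x$ does not depend on $\s_x$ and $\|\psi_x\|_\infty\le C_{|\Lambda|}\sum_{y\in\Lambda}\|\nabla_y\phi\|_\infty$. Therefore
\[
\big\|\nu(\phi|\s_{\Lambda^c})-\mu_\Lambda\phi\big\|_2\le C_{|\Lambda|}\,(\sqrt I+|h|)\sum_{y\in\Lambda}\|\nabla_y\phi\|_\infty .
\]

\section{The Exact Average Equation}

We first state the equation. We then show that the dissipation is small, that small dissipation pins down the cavity fields, and that the remaining modes can be eliminated exactly.

\subsection{The equation}

Let $d\gamma$ be the Haar measure on the automorphism group of $\mathbb T$, normalized so that the stabilizer of $o$ has mass one. This group is unimodular. At the critical point we define, for local functions,
\[
\phi'=\frac{\partial_u\mu_u(\phi)}{\partial_u\mu_u(\s_o)}\Big|_{u=0},\qquad
\hat\nabla\phi=\int\nabla_o(\gamma\phi)\,d\gamma,\qquad
\E(\phi,\psi)=\mu\big[\alpha(\beta S_o)(1-\tau_o^2)\,\hat\nabla\phi\,\hat\nabla\psi\big].
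\]
If $\phi$ is symmetric around $o$, then $\hat\nabla\phi$ is the gradient at $o$ of the sum of its translates. Our constants are
\begin{equation}\label{Gamma}
\Gamma=\inf\{\E(\phi,\phi):\ \phi\text{ local},\ \phi'=1\},\qquad v=\frac{d-1}{d}\,\Gamma,\qquad \kappa=\frac{d-2}{3d}.
\end{equation}

\begin{theorem}\label{main}
Let $d\ge3$, and let $\alpha$ be as above. Then $\Gamma>0$. Let $\lambda\to0$ with $\e/\lambda^2\to a\in\mathbb R$. Let $h(t)=\lambda^3g(\lambda^2t)$, where $g$ is continuous on $[0,\infty)$ and vanishes near $0$. Then $\lambda^{-1}m(s/\lambda^2)$ converges, uniformly for $s$ in compact subsets of $(0,\infty)$, to the unique solution of
\begin{equation}\label{landau}
\frac{dM}{ds}=v\,(aM-\kappa M^3)+\Gamma g(s),\qquad M(0^+)=+\infty .
\end{equation}
\end{theorem}

At zero field the solution is explicit. Put
\[
\mathcal M_\e(t)=\left[\frac{\e}{\kappa\,(1-e^{-2\e t})}\right]^{1/2},\qquad \mathcal M_0(t)=(2\kappa t)^{-1/2}.
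\]

\begin{corollary}\label{cor}
Let $h=0$. As $t\to\infty$ and $\e\to0$, with $\e t$ bounded below,
\[
m(t)\sim\mathcal M_\e(vt)\sim m^{BP}_{\lfloor vt\rfloor}.
\]
In particular, at the critical point $m(t)^2\sim 3d/(2(d-2)vt)$.
\end{corollary}

\begin{proof}
If $\e t$ converges, apply Theorem \ref{main} with $\lambda=t^{-1/2}$ and $s=1$. If $\e t\to+\infty$, then for every fixed $K$ monotonicity eventually places $m(t)$ between $m(K/\e)$ and the spontaneous magnetization. The latter is asymptotic to $\sqrt{\e/\kappa}$, and we let $K\to\infty$. The relation $m^{BP}_k\sim\mathcal M_\e(k)$ follows from the recursion in (F2).
\end{proof}

The scaling function relaxes at rate $v|\e|$ above $T_c$ and at rate $2v\e$ below it. This is the ratio found within the closures of \cite{SW}.

\subsection{Free energy and dissipation}

Let $G$ be a finite vertex-transitive $d$-regular graph with $N$ vertices. Such graphs exist with arbitrarily large girth, since the free product of $d$ copies of $\mathbb Z_2$ is residually finite. Let $\mu_G$ be the zero-field Gibbs measure on $G$, and let
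\[
F=N^{-1}\nu\big(\log(\nu/\mu_G)\big)
\]
be the excess free energy per spin.

\begin{lemma}\label{free}
Let $\nu$ be invariant under the automorphisms of $G$, with $\nu/\mu_G$ positive and increasing. If $1\le n\le1/(2|\e|)$ is an integer and the girth exceeds $10n$, then
\begin{equation}\label{FI}
F\le C\,(nI+n^{-2}).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: finite regions.} Let $B_k(x)$ be the ball of radius $k$. For $x\in\Lambda$ put $\delta_x^\Lambda=\nu(\s_x|\s_{\Lambda^c})-\mu_\Lambda\s_x$, and let $\Delta_k$ be the maximum of $\|\delta_x^\Lambda\|_2$ over $x\in\Lambda\subset B_k(x)$. We claim that
\begin{equation}\label{Delta}
\Delta_k\le Ck\sqrt I,\qquad 1\le k\le2n .
\end{equation}
By Jensen's inequality it suffices to consider connected sets $\Lambda$.

Since the density is increasing, the FKG inequality gives $\nu(\psi|\s_{\Lambda^c})\ge\mu_\Lambda\psi$ for increasing $\psi$. In particular $\delta_x^\Lambda\ge0$. Let $x\in\Lambda'\subset\Lambda$ and $\phi=\mu_{\Lambda'}\s_x$, and take $\psi=\sum_{y\in\Lambda}\|\nabla_y\phi\|_\infty\s_y-\phi$. Using (F1),
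\begin{equation}\label{SL}
0\le\delta_x^\Lambda\le\nu\big(\delta_x^{\Lambda'}\big|\s_{\Lambda^c}\big)+\sum_y\theta^{|x-y|}\,\delta_y^\Lambda ,
\end{equation}
where $y$ runs over the vertices of $\Lambda\setminus\Lambda'$ adjacent to $\Lambda'$.

Root $\Lambda\subset B_k(x)$ at $x$. Let $y\in\Lambda$ be at distance $k$ from $x$, and let $y=y_0,y_1,\dots,y_k=x$ be the path between them. Let $\Lambda_j\subset B_j(y_j)$ consist of $y_j$ and its descendants in $\Lambda$. Applying \eqref{SL} at $y$ to the pairs $\Lambda_{j-1}\subset\Lambda_j$ gives
\[
\|\delta_y^\Lambda\|_2\le\Sigma_k:=\sum_{j=0}^k\theta^j\Delta_j .
\]
Now apply \eqref{SL} at $x$ with $\Lambda'=\Lambda\cap B_{k-1}(x)$. Since $db^{k-1}\theta^k\le5$, we get $\Delta_k\le\Delta_{k-1}+5\Sigma_k$, and so $\Delta_k\le6k\Sigma_k$. It follows that $(1-6k\theta^k)\Sigma_k\le\Sigma_{k-1}$. The series $\sum k\theta^k$ converges uniformly for small $|\e|$, so $\Sigma_k\le C\Sigma_{k_0}$ for a fixed $k_0$. By (F3), $\Sigma_{k_0}\le C\sqrt I$. This proves \eqref{Delta}.

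\emph{Step 2: revealing spins in random order.} Let $P$ contain each vertex other than $x$ independently with probability $p$. Reveal the spins in a uniformly random order and use the chain rule for relative entropy. The conditional probabilities of $\mu_G$ are bounded away from zero, so
\[
F\le C\int_0^1\mathbb E\,\big\|\nu(\s_x|\s_P)-\mu_G(\s_x|\s_P)\big\|_2^2\,dp .
\]
Fix $1\le j\le n$ and let $\Lambda=B_{2j}(x)\setminus P$. The norm is at most $\Delta_{2j}+\omega$, where $\omega$ is the largest oscillation of $\mu_\Lambda\s_x$ when $\s_P$ is held fixed.

The function $f'$ is even and decreases on $[0,\infty)$, so $f(u+w)-f(u-w)\le2f(w)$ for $w\ge0$. Each cavity field at distance $j$ from $x$ therefore varies in an interval of length at most $2u_j$. Hence $\omega\le2u_j\theta^jN_j$, where $N_j$ counts the vertices at distance $j$ that are joined to $x$ by a path avoiding $P$. We have $\theta^jN_j\le5$ and $\mathbb E\,\theta^jN_j\le5(1-p)^j$. By \eqref{Delta} and (F2), the integrand is at most
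\[
C\big(j^2I+j^{-1}e^{-pj}\big).
\]
Choose $j=n$ for $p\le1/n$, and $j=\lceil n(pn)^{-3/4}\rceil$ otherwise. Then $\int j^2dp\le Cn$ and $\int j^{-1}e^{-pj}dp\le Cn^{-2}$, which gives \eqref{FI}.
\end{proof}

We return to the tree and to the setting of Theorem \ref{main}, and put $M_\lambda(s)=\lambda^{-1}m(s/\lambda^2)$.

\begin{lemma}\label{apriori}
On every compact interval $[s_0,s_1]\subset(0,\infty)$, the functions $M_\lambda$ are uniformly bounded and equicontinuous for small $\lambda$, and
\begin{equation}\label{diss}
\int_{s_0}^{s_1}I(\nu_{s/\lambda^2})\,ds=O(\lambda^6).
\end{equation}
Moreover, $\liminf_{\lambda\to0}M_\lambda(s)\ge c\,s^{-1/2}$ for all sufficiently small $s>0$.
\end{lemma}

\begin{proof}
Run the same dynamics on $G$. By \eqref{ME},
\[
\dot F=-\nu\big[\alpha(\beta S_x+h)\,\big(\xi_x+\tau_x-\tanh(\beta S_x+h)\big)\,\ell_x\big],
\]
where $\ell_x=\operatorname{artanh}(\tau_x+\xi_x)-\operatorname{artanh}\tau_x$. We have $\xi_x\ell_x\ge\xi_x^2$, and $|\ell_x|\le C|h|$ when $|\xi_x|\le2|h|$. Treating the cases $|\xi_x|\le2|h|$ and $|\xi_x|>2|h|$ separately gives
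\begin{equation}\label{Fdot}
\dot F\le-cI+Ch^2 .
\end{equation}

While the field is off, reversibility shows that $\nu_t(\s)/\mu_G(\s)$ is proportional to the probability of going from $\s$ to the all-plus state in time $t$. This probability increases with $\s$, so Lemma \ref{free} applies and $\dot F\le-cF/n+Cn^{-3}$. For a suitable constant $K$ it follows that $F(t+Kn)\le F(t)/8+Cn^{-2}$. We use this for $n=1,2,4,\dots$, starting from $F(0)\le\log2$. Since $F$ decreases, we obtain $F(t)\le C(t^{-2}+\e^2)$ once the girth is large enough.

We may take $s_0$ so small that $g=0$ on $[0,s_0]$. Then $F=O(\lambda^4)$ at $t=s_0/\lambda^2$. Integrating \eqref{Fdot} shows that $F=O(\lambda^4)$ on $[s_0/\lambda^2,s_1/\lambda^2]$, and that \eqref{diss} holds on $G$.

To bound the magnetization, apply the entropy inequality to $\pm\lambda^3\sum_x\s_x$. By convexity of the pressure,
\[
|\nu(\s_x)|\le\lambda^{-3}F+m_*,
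\]
where $m_*$ is the equilibrium magnetization of $G$ in the field $\lambda^3$. Imposing a plus boundary at distance $k=\lfloor\lambda^{-2}/(|a|+1)\rfloor$ and using (F2) gives $m_*\le C(u_k+k\lambda^3)=O(\lambda)$.

Now let the girth tend to infinity at fixed $\lambda$. The finite marginals converge to those on $\mathbb T$. Also $I$ is lower semicontinuous, being the supremum over $r$ of $\|\nu(\s_o-\tau_o|\s_{B_r(o)\setminus\{o\}})\|_2^2$. So both bounds pass to the tree, the integral one by Fatou's lemma. Equicontinuity follows from \eqref{diss} and $|\dot m|\le C(\sqrt I+|h|)$.

For the lower bound, consider zero field and freeze to $+1$ the spins at distance $k=\lceil C_1t\rceil$ from $o$. The resulting magnetization at time $t$ is at least its equilibrium value, hence at least $ck^{-1/2}$ if $k|\e|\le1$. The freezing affects $\s_o(t)$ only if the clocks ring in order along some path of length $k$. For $C_1$ large this has probability at most $d^k(Ct)^k/k!\le e^{-k}$.
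\end{proof}

\subsection{Cavity fields out of equilibrium}

Given an invariant law $\nu$, choose $u$ so that $\mu_u$ has the same magnetization, and define
\begin{equation}
\zeta_y=\nu(\s_y|\F_y)-\tanh(\beta\s_{y'}+u),\qquad \eta=\|\zeta_y\|_2 .
\end{equation}
The variable $\zeta_y$ describes the fluctuation of the true cavity field. Since $\tanh(\beta\s_{y'}+u)$ is affine in $\s_{y'}$, our choice of $u$ gives $\nu(\zeta_y)=0$.

If $\phi$ does not depend on the strict descendants of $z$, let $Q_z\phi$ be its average over $\s_z$ under $\mu_u(\cdot|\F_z)$. Then
\begin{equation}\label{Qz}
\nu(\phi-Q_z\phi\,|\,\F_z)=\zeta_z\nabla_z\phi .
\end{equation}
Let $\phi$ be supported on a finite subtree $\Lambda$. Removing leaves one at a time, and using that the magnetizations agree, we get
\begin{equation}\label{local}
|\nu(\phi)-\mu_u(\phi)|\le|\Lambda|\,\|\phi\|_\infty\,\eta .
\end{equation}

\begin{lemma}\label{cavity}
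There is $\delta_0>0$ such that, if $\nu$ is a factor of i.i.d.\ and $|u|,|\e|\le\delta_0$, then
\[
\eta\le C\,(\sqrt I+|h_u|).
\]
\end{lemma}

\begin{proof}
Write $\varrho=\sqrt I+|h_u|$ and $R_y\phi=\nu(\phi|\F_y)-\mu_u(\phi|\F_y)$, so that $\zeta_y=R_y\s_y$. Let $P$ be the Gibbs average, in the field $h_u$, over generations $0,\dots,j-1$ of $T_y$.

\emph{Step 1.} Suppose that $j|\e|\le1$, that $\phi$ depends only on $\s_{y'}$ and on generation $j\ge1$ of $T_y$, and that $\|\nabla_z\phi\|_\infty\le\theta^j$ for each $z$ in that generation. We claim that
\begin{equation}\label{R1}
\|R_y\phi\|_2\le C\eta+C_j\varrho ,
\end{equation}
where the first constant does not depend on $j$.

Let $Q$ be the product of the $Q_z$ over generation $j$. Both $P$ and $Q$ preserve $\mu_u(\cdot|\F_y)$. By \eqref{Qz} and (F3),
\[
\|R_y\phi-R_yPQ\phi\|_2\le(b\theta)^j\eta+C_j\varrho .
\]
The function $Q\phi$ has gradients at most $b\theta^{j+1}$ on generation $j-1$. Seen from a vertex $z$ of generation $j$, that generation has one vertex at distance $1$ and at most $(b-1)b^{i-1}$ at distance $2i+1$. So (F1) gives
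\[
\|\nabla_zPQ\phi\|_\infty\le\theta^j\,\frac{b\theta^2(1-\theta^2)}{1-b\theta^2}.
\]
At the critical point the fraction equals $\theta_c(1+\theta_c)\le3/4$, so it is at most $4/5$ nearby. Thus $\frac54PQ\phi$ satisfies the same hypotheses as $\phi$. Iterating and summing the geometric series proves \eqref{R1}.

\emph{Step 2.} Take $j=k+n$. We will choose $k$, then $n$, then $\delta_0$. By (F3),
\[
\|\zeta_y-R_yP\s_y\|_2\le C_j\varrho .
\]
Here $P\s_y=\tanh(\beta\s_{y'}+U_y)$, where the $U$'s are the BP fields computed, in the field $h_u$, from the spins of generation $j$.

Let $x$ range over generation $k$. By (F2), $|U_x|\le Cn^{-1/2}$ once $\delta_0$ is small, and then the fields in generations $0,\dots,k$ are all $O_k(n^{-1/2})$. The derivative of $P\s_y$ with respect to $U_x$ is therefore $(1-\theta^2)\theta^k(1+O_k(n^{-1/2}))$. Each $z$ in generation $j$ affects a single $U_x$, and $\|\nabla_zU_x\|_\infty\le C\theta^n$. Consequently
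\[
P\s_y=(1-\theta^2)\theta^k\sum_xU_x+\phi,\qquad \|\nabla_z\phi\|_\infty\le C_kn^{-1/2}\theta^j .
\]
By \eqref{R1}, $\|R_y\phi\|_2\le C_kn^{-1/2}\eta+C_{k,n}\varrho$.

For the linear part put $e_x=R_xU_x$. Then
\[
R_yU_x=\nu(e_x|\F_y)+R_y\,\mu_u(U_x|\F_x).
\]
The function $\mu_u(U_x|\F_x)$ is affine in $\s_{x'}$, with slope at most $b^n\cdot C\theta^n\cdot\theta^{n+1}\le C\theta^n$. By \eqref{Qz}, $\|R_y\s_{x'}\|_2\le k\eta$. So the second term has norm at most $Ck\theta^n\eta$.

For the first term, \eqref{R1} gives $\|e_x\|_2\le C\eta+C_n\varrho$. The $e_x$ form an equivariant family indexed by oriented edges, and $\nu$ is a factor of i.i.d. By Appendix A, their average over generation $k$ has variance at most $Cb^{-k/2}\|e_x\|_2^2$.

Collecting terms, the $L^2$ distance from $\zeta_y$ to some constant is at most
\[
\big(Cb^{-k/4}+C_kn^{-1/2}\big)\eta+C_{k,n}\varrho .
\]
Since $\zeta_y$ is centred, this also bounds $\eta$. Choose $k$ and then $n$ so that the bracket is at most $1/2$.
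\end{proof}

\subsection{The fast modes}

By Lemmas \ref{apriori} and \ref{cavity}, $\nu_t$ differs from $\mu_u$ by $O(\lambda^3)$ on time average. The driving force $h_u$ has the same order, so this difference cannot be dropped. We now construct the space in which it lives. In this subsection $\theta=\theta_c$ and $h=0$.

For a finite subtree $A$ with at least two vertices, let $W_A$ be the space of functions $\phi$ of $\s_A$ such that $\mu(\phi|\F_y)=0$ for every leaf $y$ of $A$. Here the parent $y'$ is the neighbour of $y$ in $A$. Such a function factorizes as $\phi=(\s_y-\theta\s_{y'})\nabla_y\phi$.

If a subtree $A'$ does not contain $A$, then $A$ has a leaf $y$ with $T_y\cap A'=\emptyset$. Hence $W_A$ is orthogonal in $L^2(\mu)$ to all functions of $\s_{A'}$. So the spaces $W_A$ are orthogonal to each other and to the affine functions of the spins.

Together with the affine functions, they span all local functions. For a single edge this is clear, with $W_A$ spanned by $\s_x\s_y-\theta$. For a larger subtree, the conditional expectations that remove distinct leaves commute, and we use induction on the size. Every local function therefore has a unique decomposition
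\begin{equation}\label{decomp}
\phi=\mu(\phi)+\sum_xc_x\s_x+\Pi\phi,\qquad \Pi\phi=\sum_A\phi_A\in\W:=\bigoplus_AW_A .
\end{equation}

For $\phi\in W_A$, the factorization gives
\[
\partial_u\mu_u(\phi)|_{u=0}=(1-\theta^2)\mu(\nabla_y\phi)=\mu\big(\phi\,(\s_y-\theta\s_{y'})\big)=0 .
\]
So in \eqref{decomp} we have $\phi'=\sum_xc_x$ and $\hat\nabla\phi=\phi'+\hat\nabla\Pi\phi$. It follows that
\begin{equation}\label{GammaW}
\Gamma=\inf_{\psi\in\W}\E(\s_o-\psi,\s_o-\psi).
\end{equation}

Define
\[
\langle\phi,\psi\rangle=\int\mu(\Pi\phi\cdot\gamma\Pi\psi)\,d\gamma,\qquad \Phi_A=\int(\gamma\phi)_A\,d\gamma .
\]
The integrands vanish outside compact sets. Let $q(A,x)$ be the fraction of the leaves of $A$ whose parent is $x$, so that $\sum_xq(A,x)=1$. For each $x$, the set $\{\gamma:\gamma^{-1}o=x\}$ has mass one. Hence, for any invariant family of linear forms $\C_A$ on the spaces $W_A$,
\begin{equation}\label{MT}
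\sum_A\C_A(\phi_A)=\sum_Aq(A,o)\,\C_A(\Phi_A).
\end{equation}
Taking $\C_A=\mu(\Phi_A\,\cdot)$ gives $\langle\phi,\phi\rangle=\sum_Aq(A,o)\mu(\Phi_A^2)\ge0$.

Let $\H$ be the Hilbert space obtained from $\W$ by removing null vectors and completing, with norm $\|\cdot\|$. A local function represents the element $\Pi\phi$ of $\H$, and $\gamma\phi$ represents the same element.

\begin{lemma}\label{hilbert}
(a) For $\psi\in\W$ and local $\phi$ we have $\langle\psi,-\L\phi\rangle=\E(\psi,\phi)$. The map $-\L$ defines a nonnegative operator $\A$ with domain $\W$, which is essentially self-adjoint in $\H$.

(b) Let $\C$ be an invariant linear form on local functions that vanishes on affine functions. Suppose that, for some $K$,
\begin{equation}\label{Cbound}
\big|\C\big((\s_y-\theta\s_{y'})\psi\big)\big|\le K\mu(\psi^2)^{1/2}
\end{equation}
for all local $\F_y$-measurable $\psi$. Then $\C=\langle z,\cdot\rangle$ for some $z\in\H$.
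\end{lemma}

\begin{proof}
(a) By reversibility,
\[
\mu(\psi\,(-\L\gamma\phi))=\sum_x\mu\big[\alpha(\beta S_x)(1-\tau_x^2)\nabla_x\psi\,\nabla_x\gamma\phi\big].
\]
Integrating over $\gamma$ gives the identity. Thus $-\L$ is symmetric and nonnegative on $\W$, and it maps null vectors to null vectors.

At the critical point $\mu_u(\L\phi)=O(h_u)=O(u^3)$, so $(\L\phi)'=0$ for every local $\phi$. By \eqref{decomp}, $\L\phi=\phi'\L\s_o+\L\Pi\phi$ in $\H$. It follows that $\A^n\psi=(-\L)^n\psi$ in $\H$ for all $\psi\in\W$.

If $\phi$ is supported on a subtree with $k$ vertices, then $\|\phi\|\le k\|\phi\|_\infty$. Indeed, the automorphisms that move this subtree to one meeting it have mass at most $k^2$. Also, $\L\phi$ is a sum of $k$ functions, each supported on a subtree with at most $k+d$ vertices and bounded by $C\|\phi\|_\infty$. Hence, for $\psi\in\W$ supported on a subtree with $k$ vertices,
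\[
\|\A^n\psi\|\le C^n(k+nd)^{n+1}\|\psi\|_\infty ,
\]
and $\sum_nt^n\|\A^n\psi\|/n!$ converges for small $t>0$. Nelson's theorem states that a symmetric operator with a dense set of such vectors is essentially self-adjoint \cite[Theorem X.39]{RS}.

(b) Let $l(A)$ be the number of leaves of $A$. For $y\sim o$ put $\phi^y=\sum_A\Phi_A/l(A)$, summing over the subtrees in which $y$ is a leaf with parent $o$. By \eqref{MT}, $\C(\phi)=\sum_{y\sim o}\C(\phi^y)$. By orthogonality,
\[
\sum_{y\sim o}\mu\big((\phi^y)^2\big)\le\sum_Aq(A,o)\mu(\Phi_A^2)=\|\phi\|^2 .
\]
Each $\phi^y$ has the form $(\s_y-\theta\s_o)\psi$, with $\mu((\phi^y)^2)=(1-\theta^2)\mu(\psi^2)$. So $|\C(\phi)|\le CK\|\phi\|$, and the Riesz theorem applies.
\end{proof}

\subsection{Closing the equation}

\begin{proof}[Proof of Theorem \ref{main}]
By Lemma \ref{apriori}, every sequence $\lambda\to0$ has a subsequence along which $M_\lambda\to M$ locally uniformly on $(0,\infty)$. The limit satisfies $M(0^+)=+\infty$. Let $\nu$, $u$ and $\eta$ refer to the time $s/\lambda^2$. Then $u/\lambda\to M/(1+\theta_c)$, and \eqref{hu} gives
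\begin{equation}\label{force}
\frac{h-h_u}{\lambda^3}\longrightarrow g+\frac{d-1}{d}\,(aM-\kappa M^3).
\end{equation}
By \eqref{diss} and Lemma \ref{cavity}, $\int\eta^2ds=O(\lambda^6)$ on compact intervals.

Fix a smooth function $\chi$ with compact support in $(0,\infty)$. Local functions form a space of countable dimension. By \eqref{local}, along a further subsequence the limit
\[
\C(\phi)=\lim\lambda^{-3}\int\chi(s)\,\big[\nu(\phi)-\mu_u(\phi)\big]\,ds
\]
exists for all local $\phi$. It is invariant and vanishes on affine functions.

Let $\psi$ be local and $\F_y$-measurable. The function $[\s_y-\tanh(\beta\s_{y'}+u)]\psi$ has mean zero under $\mu_u$ and mean $\nu(\zeta_y\psi)$ under $\nu$. It differs from $\phi=(\s_y-\theta_c\s_{y'})\psi$ by $O(\lambda)$. Using \eqref{local},
\[
|\nu(\phi)-\mu_u(\phi)|\le\eta\,\big[\nu(\psi^2)^{1/2}+O(\lambda)\big],\qquad \nu(\psi^2)=\mu(\psi^2)+O(\lambda+\eta).
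\]
The Cauchy--Schwarz inequality in $s$ now gives \eqref{Cbound}, with $K$ independent of $\psi$. By Lemma \ref{hilbert}(b), $\C=\langle z,\cdot\rangle$ for some $z\in\H$.

Next we test the Master Equation \eqref{ME} against $\chi$. Writing $\L_\lambda$ for the generator at the actual temperature and field,
\[
-\int\dot\chi\,\frac{\nu(\phi)-\mu(\phi)}{\lambda}\,ds
=\lambda^{-3}\int\chi\,\mu_u(\L_\lambda\phi)\,ds+\lambda^{-3}\int\chi\,(\nu-\mu_u)(\L_\lambda\phi)\,ds .
\]
On the left, $\nu(\phi)-\mu(\phi)=\lambda\phi'M_\lambda+O(\lambda^2+\eta)$. In the last term, $\L_\lambda\phi$ has a fixed support and converges uniformly to $\L\phi$, where $\L$ is the critical zero-field generator. So that term tends to $\C(\L\phi)$. Finally, $\mu_u$ is a Gibbs measure for the field $h_u$, so
\begin{align*}
\mu_u(\L_\lambda\phi)&=\sum_x\mu_u\Big(\alpha(\beta S_x+h)\big[\tanh(\beta S_x+h)-\tanh(\beta S_x+h_u)\big]\nabla_x\phi\Big)\\
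&=(h-h_u)\big[\E(\s_o,\phi)+o(1)\big].
\end{align*}
Let $X=-\int\dot\chi M\,ds$, and let $Y$ be the integral of $\chi$ times the right side of \eqref{force}. We have shown that, for every local $\phi$,
\begin{equation}\label{limit}
\phi'X=Y\,\E(\s_o,\phi)+\langle z,\L\phi\rangle .
\end{equation}

Suppose that $Y\ne0$. Put $z_1=z/Y$, $w=-\L\s_o\in\H$ and $\Gamma_0=\E(\s_o,\s_o)$. For $\phi=\psi\in\W$, equation \eqref{limit} says that $\langle z_1,\A\psi\rangle=\langle w,\psi\rangle$. By essential self-adjointness, $z_1$ lies in the domain of the closure $\bar\A$, and $\bar\A z_1=w$. Hence, for $\psi\in\W$,
\[
\E(\s_o-\psi,\s_o-\psi)=\Gamma_0-\langle z_1,w\rangle+\langle\psi-z_1,\bar\A(\psi-z_1)\rangle .
\]
The last term is nonnegative, and its infimum is zero because $\W$ is a core. By \eqref{GammaW}, $\Gamma=\Gamma_0-\langle z_1,w\rangle$. Equation \eqref{limit} with $\phi=\s_o$ then reads $X=\Gamma Y$.

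Both $X$ and $Y$ are linear in $\chi$, and $Y$ is not identically zero because $M(0^+)=+\infty$. So $X=\Gamma Y$ for every $\chi$, which is \eqref{landau}. If $\Gamma$ were zero, $M$ would be constant, and this contradicts $M(0^+)=+\infty$.

Near $s=0$, the function $M^{-2}$ solves a linear equation with initial value zero, which determines it. From then on the solution of \eqref{landau} is unique by the local Lipschitz property. The limit therefore does not depend on the subsequence.
\end{proof}

\section{Long time dynamics of the CME and Belief Propagation}

We now compare the exact law with the CME, for Glauber rates ($\alpha=1$). On a finite graph the CME reads \cite{CME,DMM}
\begin{align}
\dot p(\s_i|\s_j)&=-w(\s_i,\s_j)\,p(\s_i|\s_j)+w(-\s_i,\s_j)\,p(-\s_i|\s_j),\label{CME}\\
w(\s_i,\s_j)&=\sum_{\s_{\partial i\setminus j}}r_i\prod_{k\in\partial i\setminus j}p(\s_k|\s_i).\nonumber
\end{align}
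The single-site probabilities obey the same equation, with the sum and product taken over all of $\partial i$. We call the resulting magnetization $m_{CME}$.

\subsection{Stationary states}

The identification of stationary states with BP in \cite{DMM} assumes detailed balance. We need it without that assumption. In this subsection we allow couplings $J_{ij}=\pm1$ and arbitrary fields $h_i$.

\begin{theorem}\label{stat}
For Glauber rates on a finite graph with $J_{ij}=\pm1$, at any $0<\beta<\infty$, the stationary states of \eqref{CME} are exactly
\[
p(\s_i|\s_j)\propto e^{\s_i(u_{ij}+\beta J_{ij}\s_j)},\qquad u_{ij}=h_i+\sum_{k\in\partial i\setminus j}f(J_{ik}u_{ki}).
\]
\end{theorem}

\begin{proof}
Stationary probabilities are positive, so we can write
\[
p(\s_i|\s_j)\propto\exp\big(\s_i[u_{ij}+(\beta+D_{ij})J_{ij}\s_j]\big).
\]
Fix $(i,j)$. Put $s=J_{ij}\s_j$ and, for $k\in\partial i\setminus j$, put $s_k=J_{ik}\s_k$, $V_k=J_{ik}u_{ki}$ and $D_k=D_{ki}$. With $K=\sum_ks_k$, define
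\[
Z_s(V)=\sum_{(s_k)}\frac{\exp\sum_kV_ks_k}{\cosh(\beta(s+K)+h_i)},\qquad \Theta=\log\frac{Z_+}{Z_-}.
\]
The stationarity condition $p(+|\s_j)/p(-|\s_j)=w(-,\s_j)/w(+,\s_j)$ becomes
\begin{equation}\label{target}
u_{ij}+D_{ij}s=h_i+\frac12\log\frac{Z_s(V-D)}{Z_s(V+D)}+\frac12\sum_k\log\frac{\cosh(V_k+\beta+D_k)}{\cosh(V_k-\beta-D_k)} .
\end{equation}
In particular $4D_{ij}=\Theta(V-D)-\Theta(V+D)$.

We have $\partial_k\Theta=E_+s_k-E_-s_k$, where $E_\pm$ is the average defined by $Z_\pm$. The two averages have the same conditional law given $K$, namely that of independent spins in the fields $V_k$. The law of a sum of independent spins is log-concave, so $E[s_k|K]$ is nondecreasing in $K$. Since $1/\cosh$ is log-concave, $K$ is stochastically smaller under $E_+$ than under $E_-$. Hence $\partial_k\Theta\le0$.

Let $\pi$ be the law of $K$ for the independent spins. The likelihood ratio of $K+2$ under $E_+$ to $K$ under $E_-$ is proportional to $\pi(K-2)/\pi(K)$. This ratio is nondecreasing and not constant, so
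\begin{equation}\label{contr}
\sum_k|\partial_k\Theta|=E_-K-E_+K<2 .
\end{equation}
If $\max|D|>0$, it follows that $|D_{ij}|<\max|D|$ for every $(i,j)$, which is impossible. So $D=0$, and then \eqref{target} is the BP equation. The same computation gives the converse.
\end{proof}

\subsection{The CME near the critical point}

Consider the zero-field ferromagnet on a $d$-regular graph, and start the CME from the fully magnetized state. Recall that $\Gamma_0=\E(\s_o,\s_o)=\mu(1-\tau_o^2)$.

\begin{theorem}\label{cme}
For Glauber rates and $d\ge3$, as $t\to\infty$ and $\e\to0$ with $|\e|t$ bounded,
\[
m_{CME}(t)\sim\mathcal M_\e(v_{CME}\,t),\qquad v_{CME}=\frac{\Gamma_0}{1-\theta_c^2}>\frac{d-1}{d-2}\,v .
\]
At the critical point, $m_{CME}(t)/m(t)$ therefore tends to a limit smaller than $\sqrt{(d-2)/(d-1)}$.
\end{theorem}

\begin{proof}
All oriented edges carry the same two numbers $p(+|\pm)$, or equivalently the same pair $(u,D)$. The system for $p(+|\pm)$ is cooperative. Its solution thus decreases in time and stays above every stationary point. At $\e=0$, Theorem \ref{stat} shows that it tends to $u=D=0$. The line $u=0$ is invariant by spin-flip symmetry, so $u$ stays positive.

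By continuity in $\e$ and monotonicity in $t$, the following holds for any neighbourhood of $(0,0)$. There is a time $t_0$ after which the solution remains in that neighbourhood for all small $|\e|$, and $u(t_0)$ is bounded away from zero.

Equation \eqref{CME} makes $p(\cdot|s)$ relax, at rate $R=w(+,s)+w(-,s)$, towards the value given by the right side of \eqref{target}. At $u=D=\e=0$, the four fluxes $w(\s,s)p(\s|s)$ all equal $\mu(r_o)/2=\Gamma_0/4$. So $R=\Gamma_0/(1-\theta_c^2)=v_{CME}$ there, for both values of $s$.

The linearization at $u=D=0$ is $\dot u=R\e u$ and $\dot D=-c_1D$, where $c_1>0$ by \eqref{contr}. By symmetry, $\dot u/u$ and $\dot D$ are analytic functions of $(u^2,D,\e)$. Both vanish at the ferromagnetic BP fixed points, where $D=0$ and $u^2\sim3\e/(1-\theta_c^2)$. This fixes their coefficients of $u^2$:
\begin{align*}
\dot u/u&=v_{CME}\big[\e-\tfrac13(1-\theta_c^2)u^2\big]+O(|D|+u^4+\e^2),\\
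\dot D&=-c_1D+O(D^2+u^4+\e^2).
\end{align*}
In a small neighbourhood $\dot u/u$ is small, so the second equation gives $|D|\le C(e^{-c(t-t_0)}+u^4+\e^2)$. Then $y=u^{-2}$ satisfies
\[
\dot y=2v_{CME}\big[\tfrac13(1-\theta_c^2)-\e y\big]+O\big(y^{-1}+y\e^2+ye^{-c(t-t_0)}\big).
\]
For $|\e|t$ bounded, Gronwall's inequality gives $y=O(t)$, and we know that $y\to\infty$ in our limit. The error term therefore integrates to $o(t)$, and $(1+\theta_c)u\sim\mathcal M_\e(v_{CME}t)$.

The single-site equation makes $m_{CME}$ relax, at a rate bounded below, towards a value that is odd in $u$ and equals $\tanh(d\,f(u))$ when $D=0$. This value is $(1+\theta_c+o(1))u$. Since $\dot u/u\to0$, we get $m_{CME}\sim(1+\theta_c)u$.

It remains to compare the speeds. We have $v/v_{CME}=(1-\theta_c)\Gamma/\Gamma_0$ and $1-\theta_c=(d-2)/(d-1)$, so we must show that $\Gamma<\Gamma_0$. By \eqref{GammaW} and Lemma \ref{hilbert}(a), this holds if $-\L\s_o=\s_o-\tau_o$ is nonzero in $\H$.

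The function $\tau_o$ is odd, so it has no component on a single edge. Its components in $\W$ thus lie on stars centred at $o$ with at least two leaves. Such a star determines its centre, so $\Phi_A=(\tau_o)_A$ for these stars. Hence $\tau_o$ is null in $\H$ only if it is an affine function of the spins. For $d\ge3$ it is not, because $\tanh$ is strictly concave on $(0,\infty)$.
\end{proof}

Each trial function in \eqref{Gamma} gives an upper bound on $v$. The simplest one, $\phi=\s_o$, reproduces the critical relaxation time of the binomial approximation of \cite{SW}. For Glauber rates that approximation is therefore also too fast, although less so than the CME. For $d=3$ one finds $\Gamma_0=27/56$, so that $v<9/28$ while $v_{CME}=9/14$.

\section{Conclusions}

We have shown that, on the Bethe lattice and in the near-critical scaling limit, the magnetization of the kinetic Ising ferromagnet obeys a closed equation. The force is the one given by BP. The dynamical rule and all higher correlations enter only through the constant $\Gamma$. For Glauber rates the CME reproduces the zero-field scaling function, but its clock runs too fast by a factor greater than $(d-1)/(d-2)$. This is a systematic error that persists at infinite size, and it occurs in the region where \cite{DMM} reported the largest disagreement with simulations.

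Our results have three limitations. They concern regular trees, whereas the simulations of \cite{DMM} use Erd\H{o}s--R\'enyi graphs, whose fluctuating connectivities our estimates do not cover. They do not identify the decay rate as $t\to\infty$ at a fixed temperature different from $T_c$. Finally, $\Gamma$ is characterized by a variational problem, and we have no closed expression for it.

\section*{Appendix A}

We prove the variance bound used in Lemma \ref{cavity}. Sharper correlation estimates of this kind are given in \cite{BGHV}.

Let $e_x$ be a square-integrable equivariant function of i.i.d.\ vertex labels, indexed by oriented edges $(x,x')$. Its Hoeffding decomposition is $e_x=\mathbb E e_x+\sum_Ve_x^V$, where $V$ runs over the finite nonempty sets of vertices. Components with different $V$ are orthogonal, also for different edges. Assign to each $V$ its centre, the midpoint of a longest path between two of its points.

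Let $x$ and $x_1$ lie in generation $k$ of $T_y$, with last common ancestor $z$ at distance $r\ge1$ from each. Let $\mathcal V_x$ be the family of sets $V$ such that the path from $x$ to the centre of $V$ contains $z$. Define $\mathcal V_{x_1}$ in the same way. Every $V$ belongs to at least one of the two families.

The automorphisms fixing $(x,x')$ move $z$ to $b^{r-1}$ different vertices, and the corresponding families are disjoint. Hence
\[
\sum_{V\in\mathcal V_x}\mathbb E\,(e_x^V)^2\le b^{1-r}\operatorname{Var}e_x ,
\]
and likewise for $x_1$. The Cauchy--Schwarz inequality, applied to each family, gives
\[
|\operatorname{Cov}(e_x,e_{x_1})|\le2b^{(1-r)/2}\operatorname{Var}e_x .
\]
This also holds for $r=0$. The fraction of pairs $(x,x_1)$ with a given $r$ is at most $b^{r-k}$. Summing over $r\le k$, we conclude that
\[
\operatorname{Var}\Big(b^{-k}\sum_xe_x\Big)\le Cb^{-k/2}\operatorname{Var}e_x .
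\]

\end{document}
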